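# Link-Based Resource Sharing on Networks of Small Treewidth with Polylogarithmically Many Bits per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that have private convex costs and constraints and are coupled by a balance equation on each link of a network. We give a deterministic asynchronous method that reaches accuracy $\varepsilon$ with few bits on every link. The number of bits is polynomial in $\log(n/\varepsilon)$, the treewidth, the maximum degree, and the number of commodities. No smoothness, strong convexity, or constraint qualification is required. On radial networks of bounded degree, this is an exponential improvement on the guarantees of augmented Lagrangian and interior-point methods. When treewidth, degree, and number of commodities are fixed, the computation of each agent can also be made polylogarithmic.

## I. Introduction

In a link-based resource sharing problem, the two ends of each link must agree on the flow that the link carries. Each agent has a convex cost and convex constraints that no other agent knows. This note asks how many bits must cross a link before the flows are nearly optimal.

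The model is that of Ananduta, Nedić, and Ocampo-Martinez [1], whose main application is economic dispatch in energy systems. They work with link variables because a consensus reformulation makes the exchanged information grow with the network. Their messages are short, but their $\mathcal O(1/k)$ rate bounds the number of messages only by a power of $1/\varepsilon$. In contrast, stating the final flow on a link takes $\mathcal O(\log(1/\varepsilon))$ bits per commodity. Can the flows be found with nearly as little communication as it takes to state them?

The difficulty appears already on a path. Dynamic programming must transmit convex value functions, and describing one to accuracy $\varepsilon$ takes a power of $1/\varepsilon$ bits. A cutting-plane method on the middle link needs few queries, but answering a query means solving both halves of the path. The number of queries is then multiplied at each of $\log n$ levels.

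We remove this multiplication. For treewidth $w$, maximum degree $\Delta$, and $s$ commodities, our method sends
$$\mathcal O\big((w\Delta)^5s^3\log^8(ns/\varepsilon)\big)$$
bits over each link, under any activation pattern in which no link fails forever. This covers radial distribution networks ($w=1$) and weakly meshed ones. Each cluster in a hierarchy keeps a polytope of candidate boundary flows, and neighboring clusters correct their polytopes until they fit together. A single potential function limits the number of corrections at every cluster.

The closest earlier results are the following. Augmented Lagrangian methods [1]–[3] have guarantees polynomial in $1/\varepsilon$ for merely convex costs; see [4] for a recent variant designed for trees. Tsitsiklis and Luo [5] obtained a bound polylogarithmic in $1/\varepsilon$ for two agents. Message-passing interior-point methods [6] sweep a tree decomposition at each Newton step, and the standard bound for such methods is of order $\sqrt n\log(n/\varepsilon)$ steps [7]. Dong, Lee, and Ye [8] solve programs of small treewidth in nearly linear time on a single machine. Nearly linear totals are also known for oracle calls [9] and for bits written on a shared blackboard [10]; see also [11]. If one agent of a bounded-degree network keeps that blackboard, however, one of its links carries $\Omega(n)$ bits. To our knowledge, a bound per link that is polylogarithmic in both $n$ and $1/\varepsilon$ has not been published, even for paths.

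Several ideas are borrowed. Bounding the number of disagreements by a potential follows Aaronson [12]. Our corrections resemble the removal of arbitrage among cost-function market makers [13], [14], and the growing weights are in the spirit of Clarkson [15]. The two regularizers are modeled on Lewis's change of density [16] and on the universal barrier [7]. The hierarchy is a standard separator construction.

## II. Problem formulation

### A. Preliminaries

*Notations.* Vectors are indexed by finite sets, and $z|_I$ is the restriction of $z$ to $I$. Vectors with different index sets are extended by zeros before being added. For a finitely supported probability measure $\nu$, we write $\nu(\phi)=\sum_x\nu(x)\phi(x)$. For a set $S$ of agents, $\partial S$ is the set of links with exactly one end in $S$. We use only the following property of treewidth.

**Fact 1** ([17, Lemma 7.19]). Give nonnegative weights to the vertices of any subgraph of a graph of treewidth $w$. One can delete at most $w+1$ vertices so that each remaining component has at most half of the total weight.

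### B. Multi-agent optimization

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n\ge2$ agents, treewidth $w$, and maximum degree $\Delta$. Agent $i$ has a private decision $u_i$ and a flow $v_i^j\in\mathbb R^s$ for each neighbor $j$. Its flows are collected in $v_i$. The problem is
$$
\min_{(u_i,v_i)\in\mathcal C_i,\ i\in\mathcal N}\ \sum_{i\in\mathcal N}f_i(u_i,v_i)\quad\text{subject to}\quad v_i^j+v_j^i=0,\ \ \{i,j\}\in\mathcal E. \tag{1}
$$

**Assumption 1.** Each $\mathcal C_i$ is compact and convex, with $\|v_i\|_\infty\le1$ on $\mathcal C_i$. Each $f_i:\mathcal C_i\to[0,1]$ is convex and continuous.

**Assumption 2.** Problem (1) is feasible. Its optimal value is denoted by $f^\star$.

The problems of [1] satisfy these assumptions after shifting and scaling. The scale factors enter our bounds only through logarithms.

**Definition 1.** For $\varepsilon\in(0,\frac12]$, an *$\varepsilon$-solution* consists of points $(u_i,v_i)\in\mathcal C_i$, each known to its agent, such that $\sum_if_i(u_i,v_i)\le f^\star+\varepsilon$ and $\|v_i^j+v_j^i\|_\infty\le\varepsilon$ on every link.

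### C. Time-varying communication and asynchronicity

All agents know $\mathcal G$, $s$, and $\varepsilon$, but only agent $i$ knows $f_i$ and $\mathcal C_i$. Time is divided into slots, and local computation takes no slots. A link is *usable* in a slot if it and both of its ends are active. The two ends can then exchange at least one bit. The timing of messages is not used to carry information.

**Assumption 3.** Every link is usable in infinitely many slots.

The random model of [1] satisfies Assumption 3 almost surely.

## III. Proposed method

### A. Algorithm design

Throughout, we set $\Lambda=\log(ns/\varepsilon)$ and
$$
b=4(w+1)\Delta,\qquad d=1+(s+1)b,\qquad \delta=1/\lceil 8n^3/\varepsilon\rceil,
$$
$$
\ell=\lceil d\ln(3/\delta)\rceil,\qquad \eta=\frac1{6(1+\lceil\log_2n\rceil)},\qquad t=\frac\eta8 .
$$
Note that $5d\le\ell=\mathcal O(d\Lambda)$.

*Local feasibility sets.* We first express the condition "the total cost is at most $\tau$" through local constraints. Orient the links, and let $o_{ie}=1$ if link $e$ leaves $i$ and $o_{ie}=-1$ if it enters $i$. Link $e$ carries a flow $v_e\in[-1,1]^s$ and a cost transfer $c_e\in[-1,1]$.

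For $\tau\in[0,n]$, let $K_i$ be the set of $(v_e,c_e)_{e\ni i}$ for which some $u_i$ satisfies
$$
(u_i,v_i)\in\mathcal C_i,\qquad f_i(u_i,v_i)+n\sum_{e\ni i}o_{ie}c_e\le\frac\tau n, \tag{2}
$$
where $v_i=(o_{ie}v_e)_{e\ni i}$. This set is compact and convex. It is nonempty, because one may take $c_e=-o_{ie}$. We also use the closed convex cone
$$L_i=\{\lambda(1,x):\ \lambda\ge0,\ \operatorname{dist}_\infty(x,K_i)\le4\delta\}.$$

*Clusters.* We fix a rooted tree of connected subsets of $\mathcal N$, called clusters. The root is $\mathcal N$, the leaves are the singletons, and the children of a cluster partition it. By Lemma 1 below, we may assume that the depth is at most $\log_2n$ and that every cluster $S$ has at most $b$ children and $|\partial S|\le b$. One agent of $S$ serves as its *host*. The *family* $\mathcal F(S)$ consists of $S$ and its children.

Let $I_S$ consist of an index $0$ and the coordinates of $(v_e,c_e)_{e\in\partial S}$, so that $|I_S|\le d$. Let $X_S=\{x\in[-1,1]^{I_S}:x_0=1\}$, and let $\Gamma_S=X_S\cap(\delta\mathbb Z)^{I_S}$ be its grid.

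*Beliefs.* A *belief* of $S$ is a finitely supported probability measure $\nu$ on $\Gamma_S$ (for Theorem 1) or on $X_S$ (for Theorem 2). Its mean is denoted by $m_\nu$. For $y\in\mathbb R^{I_S}$ and $a\in[0,\frac12]$, define
$$
N_\nu(y)=\sum_x\nu(x)|\langle y,x\rangle|+\delta\|y\|_1,\qquad
\psi_{y,a}(x)=\langle y,x\rangle+a\big(|\langle y,x\rangle|+\delta\|y\|_1\big).
$$
Then $N_\nu$ is a norm with $\delta\|y\|_1\le N_\nu(y)\le2\|y\|_1$. The zonotope (Minkowski sum of segments)
$$
Q_\nu(a)=m_\nu+a\Big(\sum_x\nu(x)[-x,x]+[-\delta,\delta]^{I_S}\Big)
$$
has the support function
$$
y\mapsto\nu(\psi_{y,a})=\langle y,m_\nu\rangle+aN_\nu(y). \tag{3}
$$
Each cluster holds a current belief $\mu_S$, and we write $N_S$ and $Q_S$ for the associated norm and zonotope. We set $a_S=3\eta\operatorname{depth}(S)$, so that $a_S+3\eta\le\frac12$.

**Definition 2.** A leaf $S=\{i\}$ is *consistent* if $Q_S(a_S)\subseteq L_i$. Any other cluster $S$ is *consistent* if every $z\in Q_S(a_S)$ extends to a vector $\tilde z$ such that $\tilde z|_{I_J}\in Q_J(a_S+2\eta)$ for all children $J$.

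Lemma 2 shows that an inconsistent cluster has a *witness* $y=(y_T)_{T\in\mathcal F(S)}$, with $y_T\in\mathbb R^{I_T}$. For a leaf, this means
$$
\langle y_S,\cdot\rangle\le0\ \text{on } L_i,\qquad \mu_S(\psi_{y_S,a_S})>0. \tag{4}
$$
For any other cluster, with sums taken over its children, it means
$$
y_S=\sum_Jy_J,\qquad \mu_S(\psi_{y_S,a_S})>\sum_J\mu_J(\psi_{y_J,a_S+2\eta}). \tag{5}
$$
The size of $y$ is $\sigma(y)=\sum_{T\in\mathcal F(S)}N_T(y_T)$.

*Accounts.* Beliefs are chosen by regularized maximization. The regularizer must respond to relative changes of a belief, however thin its zonotope is.

**Definition 3.** Let $D_y(\nu,\nu')=|\langle y,m_\nu-m_{\nu'}\rangle|+|N_\nu(y)-N_{\nu'}(y)|$. A *regularizer of modulus* $\beta\in(0,1]$ is a concave function $R$ from beliefs to $[1,2\ell]$ such that
$$
R\Big(\frac{\nu+\nu'}2\Big)-\frac{R(\nu)+R(\nu')}2\ge\beta \tag{6}
$$
whenever $D_y(\nu,\nu')=tN_\nu(y)$ for some $y\ne0$.

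Lemmas 5 and 6 construct regularizers. Fix one, $R_S$, for each cluster, with a common modulus $\beta$, and set
$$\gamma=\frac{\beta}{4b\ell},\qquad \omega_0=\lceil2/\gamma\rceil .$$
Thus $\beta\omega_0\ge8b\ell$. The *account* of $S$ consists of an integer weight $\omega_S\ge\omega_0$ and a penalty function $q_S$ on $X_S$. Define
$$
F_S(\nu)=\omega_SR_S(\nu)-\nu(q_S),\qquad V_S=\sup_\nu F_S(\nu).
$$
A fixed rule selects, from the account alone, a belief $\mu_S$ with $F_S(\mu_S)\ge V_S-1$. The hosts of $S$ and of its parent both store the account of $S$, so beliefs are never transmitted.

---

**Algorithm 1.** $\mathrm{Repair}(S)$

While $S$ is inconsistent:

1. Let $\underline\omega=\min_{T\in\mathcal F(S)}\omega_T$. If $\underline\omega>4n\ell\omega_0$, abort the current run.
2. Take a witness $y$ and scale it so that $\sigma(y)=4\beta\underline\omega/\eta$. Round its entries to the nearest integers, obtaining $\hat y$.
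3. (*Correction.*) Put $\kappa_S=1$, and $\kappa_J=-1$ for the children $J$. For each $T\in\mathcal F(S)$, update
$$q_T\leftarrow q_T+\kappa_T\,\psi_{\hat y_T,\,a_S+\eta},\qquad \omega_T\leftarrow\omega_T+\lfloor\gamma\underline\omega\rfloor .$$
4. Call $\mathrm{Repair}(J)$ for each child $J$ in turn.

---

**Algorithm 2.** Hierarchical resource sharing

A *run* at level $\tau$ consists of the following steps.

1. Announce $\tau$, and set $\omega_S=\omega_0$ and $q_S=0$ for all $S$.
2. Call $\mathrm{Repair}$ on all clusters in depth-first post-order.
3. Give the root the vector $z=(1)$. A non-leaf cluster $S$ that receives $z$ extends it as in Definition 2 and rounds the new coordinates to multiples of $\eta\delta$. It sends the restriction to $I_J$ to each child $J$.
4. When agent $i$ receives $(1,x_i)$, it takes a point of $K_i$ nearest to $x_i$ in $\|\cdot\|_\infty$. It stores a corresponding pair $(u_i,v_i)$ from (2).

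Perform a run at $\tau=n$, and then bisect $[0,n]$. A completed run lowers the upper endpoint, and an aborted run raises the lower endpoint. Stop when the interval has length at most $\varepsilon/2$, and output the pairs stored last.

---

A single token carries all messages. Between the host of a cluster $S$ and the host of a child, it follows a fixed simple path inside $S$. Account updates travel down with the calls and up with the returns.

### B. Convergence statement

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 with the regularizers of Lemma 5 has the following properties.*

*a. (Accuracy) It terminates with an $\varepsilon$-solution.*

*b. (Communication) Over the whole execution, every link carries at most*
$$B=\mathcal O\big((w\Delta)^5s^3\log^8(ns/\varepsilon)\big)$$
*bits. The implied constant is absolute.*

*c. (Time) Suppose that, given the past, each link is usable in each slot with probability at least $\alpha$. Then the expected number of slots is at most $|\mathcal E|B/\alpha$.*

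*Proof.* See Section IV-B.

Theorem 1 does not restrict local computation, and its beliefs live on grids of up to $(3/\delta)^d$ points. The next theorem controls computation as well. A *local query* of agent $i$ at a point $x$ returns a nearest point of $K_i$ in $\|\cdot\|_\infty$, together with its $u_i$. If the distance exceeds $4\delta$, it also returns a hyperplane that strictly separates $x$ from the $4\delta$-neighborhood of $K_i$. This is one convex program in the data of agent $i$.

**Theorem 2.** *Fix $w$, $\Delta$, and $s$. Under Assumptions 1–3, Algorithm 2 with the regularizers of Lemma 6 terminates with an $\varepsilon$-solution. The bits on each link, and the arithmetic operations and local queries of each agent, are all bounded by a polynomial in $\log(n/\varepsilon)$. The polynomial depends only on $w$, $\Delta$, and $s$.*

*Proof.* See Section IV-C.

When errors are averaged over the network, the dependence on $n$ disappears.

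**Corollary 1.** *Under Assumptions 1–3, $\mathcal O\big((w\Delta)^5s^3\log^8(w\Delta s/\varepsilon)\big)$ bits per link suffice to find $(u_i,v_i)\in\mathcal C_i$ with*
$$\frac1n\Big(\sum_if_i(u_i,v_i)-f^\star\Big)\le\varepsilon,\qquad \frac1{|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\|v_i^j+v_j^i\|_\infty\le\varepsilon .$$

*Proof.* See Section IV-D.

**Remark 1.** Two agents already need $\Omega(s\log(1/\varepsilon))$ bits: if $\mathcal C_1$ prescribes the flow, agent 2 must learn it to within $\varepsilon$.

Next, take a path on which the first agent must inject either $1$ or $-1$ and the intermediate agents conserve flow. For $\varepsilon<1/n$, the last agent must learn the sign, which takes $n-1$ slots. Hence any method that transmits on every link in every slot sends $\Omega(n)$ messages per link, however fast it converges. The same example shows that, for fixed $s$, Theorem 1c is optimal on paths up to logarithmic factors.

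**Remark 2.** Coupling inequalities, listed as future work in [1], are also covered. Suppose that (1) remains feasible with $r$ additional constraints $\sum_ig_{ik}(u_i,v_i)\le0$, where each $g_{ik}$ is convex and continuous with values in $[-\frac12,\frac12]$. Give each constraint its own transfer coordinate, as for the cost in (2). Both theorems then hold with $s+r$ in place of $s$, and these constraints are met to within $\varepsilon$.

## IV. Convergence and communication analysis

We first analyze one run with an arbitrary regularizer, and then construct the two regularizers.

### A. Intermediate results

**Lemma 1.** *There is a cluster tree in which every cluster $S$ is connected, satisfies $|\partial S|\le b$, and has at most $b$ children. Each child has at most $|S|/2$ agents, and at most $b/2$ links join different children of $S$. In particular, the depth is at most $\log_2n$ and there are at most $2n$ clusters.*

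*Proof.* Let $S$ be connected, with $|S|\ge2$ and $|\partial S|\le b$. Apply Fact 1 to the subgraph induced by $S$ twice: with unit weights, and with each agent weighted by its number of links in $\partial S$. Let $Z$ be the union of the two deleted sets. Then $Z\neq\emptyset$, and at most $\Delta|Z|\le b/2$ links touch $Z$.

Take as children the singletons of $Z$ and the components of $S\setminus Z$. Each has at most $|S|/2$ agents. Every component is adjacent to $Z$, so there are at most $|Z|+\Delta|Z|\le b$ children. The boundary of a component has at most $b/2$ links from $\partial S$ and at most $b/2$ links to $Z$. The boundary of a singleton has at most $\Delta$ links. Every link between different children touches $Z$. Now recurse, starting from $\mathcal N$. ∎

**Lemma 2.** *Every inconsistent cluster has a witness.*

*Proof.* For a leaf, separate a point of $Q_S(a_S)\setminus L_i$ from the closed convex cone $L_i$, and use (3).

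Otherwise, let $z\in Q_S(a_S)$ have no admissible extension. Then the affine space $\{(\tilde z|_{I_J})_J:\tilde z|_{I_S}=z\}$ is disjoint from the compact convex set $\prod_JQ_J(a_S+2\eta)$. Strict separation gives vectors $y_J$ such that, with $y_S=\sum_Jy_J$,
$$\langle y_S,\tilde z\rangle>\sum_J\mu_J(\psi_{y_J,a_S+2\eta})\quad\text{for every extension }\tilde z\text{ of }z.$$
The left side is bounded below, so $y_S$ vanishes outside $I_S$. The left side therefore equals $\langle y_S,z\rangle$, which is at most $\mu_S(\psi_{y_S,a_S})$ by (3). ∎

**Lemma 3.** *Let $N_S(y)\le\beta\omega_S/t$, $a\in[0,\frac12]$, and $\kappa=\pm1$. Then*
$$\sup_\nu\big[F_S(\nu)-\kappa\,\nu(\psi_{y,a})\big]\le V_S-\kappa\,\mu_S(\psi_{y,a})+tN_S(y).$$

*Proof.* Assume $y\neq0$, and drop the index $S$. Fix $\nu$, and put $N=N_\mu(y)$ and $D=D_y(\mu,\nu)$. By (3), $|\nu(\psi_{y,a})-\mu(\psi_{y,a})|\le D$. It thus suffices to show that $F(\nu)+D\le V+tN$. This is clear if $D\le tN$.

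Otherwise, let $\theta=tN/D$ and $\nu'=(1-\theta)\mu+\theta\nu$. Both $m_\nu$ and $N_\nu(y)$ are affine in $\nu$, so $D_y(\mu,\nu')=tN$. By (6),
$$F(\mu)+1\ge V\ge F\Big(\frac{\mu+\nu'}2\Big)\ge\frac{F(\mu)+F(\nu')}2+\beta\omega .$$
Since $\beta\omega\ge2$, this gives $F(\nu')\le F(\mu)-\beta\omega$. Concavity of $F$ then yields
$$F(\nu)\le F(\mu)-\frac{\beta\omega}\theta=F(\mu)-\frac{\beta\omega}{tN}D\le V-D.\qquad∎$$

The next lemma is the central estimate.

**Lemma 4.** *In any run, every cluster makes at most $M=\mathcal O(b\ell\beta^{-1}\log(n\ell))$ corrections, and each of them satisfies $\sigma(\hat y)\le\beta\underline\omega/t$. If $\tau\ge f^\star$, the run does not abort.*

*Proof.* Weights never decrease, and $\lfloor\gamma\underline\omega\rfloor\ge\gamma\underline\omega/2$. Hence a correction at $S$ multiplies the smallest weight in $\mathcal F(S)$ by at least $1+\gamma/2$. Corrections at $S$ occur only while this weight lies in $[\omega_0,4n\ell\omega_0]$. Their number is therefore at most
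$$M=1+\frac{\ln(4n\ell)}{\ln(1+\gamma/2)}.$$
Rounding gives $\sum_T\|\hat y_T-y_T\|_1\le2bd$, and we have $8bd\le\beta\underline\omega$. Thus
$$\sigma(\hat y)\le4\beta\underline\omega/\eta+4bd\le\beta\underline\omega/t. \tag{7}$$

Now let $\tau\ge f^\star$, and take an optimal solution with local costs $f_i^\star$. The numbers $(f^\star/n-f_i^\star)/n$ sum to zero and have absolute value at most $1/n$. They therefore equal $\sum_{e\ni i}o_{ie}c_e$ for some transfers $c_e\in[-1,1]$ supported on a spanning tree. The optimal flows and these transfers satisfy (2) for all $i$.

Round these link variables to $\delta\mathbb Z$, and let $x^\circ_S\in\Gamma_S$ collect those of cluster $S$. Define the potential
$$\Phi=\sum_S\big(V_S+q_S(x_S^\circ)\big).$$
Evaluating $F_S$ at the point mass at $x_S^\circ$ and using $R_S\ge1$ gives $\Phi\ge\sum_S\omega_S$. Initially, $\Phi\le2n\cdot2\ell\omega_0$. If no correction increases $\Phi$, then all weights stay at most $4n\ell\omega_0$, and the run does not abort. It remains to prove this monotonicity.

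Consider a correction at $S$, and put $a=a_S+\eta$. Using the beliefs held before the correction, define
$$\pi(y)=\sum_{T\in\mathcal F(S)}\kappa_T\big(\mu_T(\psi_{y_T,a})-\psi_{y_T,a}(x^\circ_T)\big).$$
By (3), together with (4) or (5), the witness satisfies
$$\sum_T\kappa_T\,\mu_T(\psi_{y_T,a})>\eta\,\sigma(y)=4\beta\underline\omega. \tag{8}$$
We claim that it also satisfies
$$\sum_T\kappa_T\,\psi_{y_T,a}(x_T^\circ)\le0. \tag{9}$$

If $S$ is not a leaf, the points $x_T^\circ$ are restrictions of one vector. Then (9) follows from $y_S=\sum_Jy_J$ and the triangle inequality.

If $S=\{i\}$, write $x_S^\circ=(1,\bar x)$, where $\operatorname{dist}_\infty(\bar x,K_i)\le\delta$. We have $\psi_{y_S,a}(x_S^\circ)=\langle y_S,(1+\xi)x_S^\circ+\zeta\rangle$ for some $|\xi|\le\frac12$ and some $\zeta=(\zeta_0,\bar\zeta)$ with $\|\zeta\|_\infty\le\delta/2$. The vector $(1+\xi)x_S^\circ+\zeta$ is a positive multiple of $(1,x')$, where
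$$\|x'-\bar x\|_\infty=\frac{\|\bar\zeta-\zeta_0\bar x\|_\infty}{1+\xi+\zeta_0}\le\frac{2\delta}{1-\delta}\le3\delta .$$
So this vector lies in $L_i$, and (4) gives (9).

By (8) and (9), $\pi(y)>4\beta\underline\omega$. For $x\in X_T$, the map $y_T\mapsto\psi_{y_T,a}(x)$ is $2$-Lipschitz in $\|\cdot\|_1$. Consequently,
$$\pi(\hat y)\ge\pi(y)-8bd\ge3\beta\underline\omega .$$
By (7), Lemma 3 applies to every $T\in\mathcal F(S)$. The update of the penalties therefore changes $\Phi$ by at most
$$-\pi(\hat y)+t\,\sigma(\hat y)\le-2\beta\underline\omega .$$
Since $R_T\le2\ell$, the subsequent update of the weights adds at most $(b+1)\gamma\underline\omega\cdot2\ell\le\beta\underline\omega$. Thus $\Phi$ decreases. ∎

We turn to the regularizers. In both proofs, $\nu,\nu',y$ are as in Definition 3, and we write $\bar\nu=(\nu+\nu')/2$ and $\bar N=N_{\bar\nu}$. Since $N_{\nu'}(y)\le(1+t)N_\nu(y)$, we have
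$$D_y(\nu,\nu')\ge t\bar N(y)/2. \tag{10}$$

**Lemma 5.** *For beliefs on $\Gamma_S$, there is a regularizer of modulus $\beta=t^2/(10^4\ell)$.*

*Proof.* Let $p=1-1/(2\ell)$. Let $\mathcal Z(\nu)$ be the list of the vectors $\nu(x)x$, for $x\in\Gamma_S$, and of the scaled coordinate vectors $\delta\mathbf e_k$, for $k\in I_S$. The list has at most $(3/\delta)^d\le\exp(\ell)$ members, and $N_\nu(y)=\sum_{z\in\mathcal Z(\nu)}|\langle y,z\rangle|$. Define
$$
R(\nu)=\ell+\min_{A\text{ invertible}}\Big\{\frac1p\sum_{z\in\mathcal Z(\nu)}\|Az\|_2^p-\ln|\det A|\Big\}. \tag{11}
$$
As a minimum of concave functions of $\nu$, the function $R$ is concave.

*Range.* By Hadamard's inequality, the expression in braces is at least
$$\sum_{k\in I_S}\Big(\frac{(\delta\|A\mathbf e_k\|_2)^p}p-\ln\|A\mathbf e_k\|_2\Big)\ge|I_S|(1+\ln\delta)\ge1-\ell .$$
The sum on the left diverges as $\|A\|\to\infty$, and $-\ln|\det A|$ diverges near singular matrices. So the minimum is attained, and $R\ge1$.

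For the upper bound, take $A=I$. Since $\sum_z\|z\|_2\le2d$, Hölder's inequality gives $\sum_z\|z\|_2^p\le2d\exp(\frac12)$. Hence $R\le\ell+5d\le2\ell$.

*A norm comparison.* Let $A$ attain the minimum for $\bar\nu$. For the nonzero members $z$ of $\mathcal Z(\bar\nu)$, write $Az=\rho_z\theta_z$ with $\rho_z>0$ and $\|\theta_z\|_2=1$. Stationarity of (11) under perturbations $A\mapsto(I+E)A$ gives
$$\sum_z\rho_z^p\,\theta_z\theta_z^\top=I. \tag{12}$$
In particular, $\rho_z\le1$. Put $y'=A^{-\top}y$, so that $\langle y,z\rangle=\rho_z\langle y',\theta_z\rangle$.

The members with $\rho_z<\exp(-2\ell)$ contribute at most $\exp(1-\ell)\le\frac12$ to $\sum_z\rho_z^p$. All other members satisfy $\rho_z^p\le3\rho_z$. By (12),
$$\|y'\|_2^2=\sum_z\rho_z^p\langle y',\theta_z\rangle^2\le\tfrac12\|y'\|_2^2+3\|y'\|_2\bar N(y).$$
Thus $\|y'\|_2\le6\bar N(y)$.

*Modulus.* On the support of $\bar\nu$, write $\nu(x)=(1+\phi_x)\bar\nu(x)$ and $\nu'(x)=(1-\phi_x)\bar\nu(x)$, with $|\phi_x|\le1$. Index the member $\bar\nu(x)x$ by $x$, and let $\Xi=\sum_x\rho_x^p\phi_x^2$. Using $\rho_x\le\rho_x^p$, the Cauchy–Schwarz inequality, and (12), we get
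$$D_y(\nu,\nu')\le4\sum_x\rho_x|\phi_x|\,|\langle y',\theta_x\rangle|\le4\sqrt\Xi\,\|y'\|_2\le24\sqrt\Xi\,\bar N(y).$$
With (10), this gives $\Xi\ge t^2/48^2$.

Finally, use the same matrix $A$ in (11) to bound $R(\nu)$ and $R(\nu')$ from above. The left side of (6) is then at least
$$\frac1p\sum_x\rho_x^p\Big(1-\frac{(1+\phi_x)^p+(1-\phi_x)^p}2\Big)\ge\frac{1-p}2\,\Xi=\frac\Xi{4\ell}\ge\frac{t^2}{10^4\ell}.$$
The first inequality follows from the binomial series, because $\binom p{2j}<0$ for all $j\ge1$. ∎

**Lemma 6.** *For beliefs on $X_S$, let $g_\nu(y)=\langle y,m_\nu\rangle+2N_\nu(y)$. Then*
$$R(\nu)=\ell+1-\ln\int_{\mathbb R^{I_S}}\exp(-g_\nu(y))\,dy$$
*is a regularizer of modulus $\beta=P^2t^2/512$, where $P=(t/48)^d/(55\,d!)$.*

*Proof.* Let $k=|I_S|$. We have $N_\nu\le g_\nu\le3N_\nu$, so the integral lies between $3^{-k}$ and $(2/\delta)^k$. Hence $1\le R\le2\ell$. Since $g_\nu$ is affine in $\nu$, Hölder's inequality shows that $R$ is concave.

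Scale $y$ so that $\bar N(y)=1$, and let $h=(g_\nu-g_{\nu'})/2$. The function $h$ is $3$-Lipschitz in the norm $\bar N$, and $h(0)=0$. By (10), after replacing $y$ by $-y$ if necessary,
$$|h(y)|\ge D_y(\nu,\nu')/2\ge t/4 .$$
Consider the $\bar N$-balls of radius $t/48$ around $0$ and around $y$. Any value of $h$ on one ball differs by at least $t/8$ from any value on the other.

Let $Y,Y'$ be independent, with density proportional to $\exp(-g_{\bar\nu})$. On both balls $g_{\bar\nu}\le4$, and
$$\int\exp(-g_{\bar\nu})\le\int\exp(-\bar N)=k!\operatorname{vol}\{\bar N\le1\}.$$
So each ball has probability at least $P$. The left side of (6) equals
$$\tfrac12\ln\big(\mathbb E\exp(h(Y))\;\mathbb E\exp(-h(Y'))\big)=\tfrac12\ln\mathbb E\cosh\big(h(Y)-h(Y')\big).$$
This is at least $\frac12\ln(1+P^2t^2/128)\ge P^2t^2/512$. ∎

### B. Proof of Theorem 1

The argument up to (13) holds for either family of regularizers.

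*Consistency.* Every run terminates, by Lemma 4. Consider a run that does not abort. We claim that if all strict descendants of $S$ are consistent when $\mathrm{Repair}(S)$ is called, then $S$ and all its descendants are consistent when it returns.

The consistency of a cluster depends only on the accounts of its family. After a correction at $S$, the strict descendants of each child $J$ are therefore still consistent. By induction on the height, $\mathrm{Repair}(J)$ makes the subtree of $J$ consistent, and it changes no account outside that subtree. The loop ends only when $S$ is consistent too, which proves the claim. Thus all clusters are consistent after Step 2 of the run.

*Accuracy.* The root receives the only point of $Q_{\mathcal N}(0)$. For every child $J$ of a cluster $S$,
$$Q_J(a_S+2\eta)+[-\eta\delta,\eta\delta]^{I_J}\subseteq Q_J(a_J).$$
By induction, every cluster $S$ receives a point of $Q_S(a_S)$ whose coordinate $0$ equals $1$. Hence agent $i$ receives $(1,x_i)\in L_i$, which means $\operatorname{dist}_\infty(x_i,K_i)\le4\delta$.

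The coordinates of a link are chosen once, at the smallest cluster that contains both ends, and are then copied. After Step 4, the values held by the two ends therefore differ by at most $8\delta\le\varepsilon$. Summing (2) over all agents gives
$$\sum_if_i(u_i,v_i)\le\tau+8\delta n|\mathcal E|\le\tau+\varepsilon/2 .$$
By Lemma 4, the run at $\tau=n$ is completed, and the lower endpoint of the bisection never exceeds $f^\star$. The last completed run thus has $\tau\le f^\star+\varepsilon/2$. This proves part a.

*Communication.* An account update consists of an integer vector $\hat y_T$ and an integer weight increment. By (7) and the bound $\underline\omega\le4n\ell\omega_0$,
$$\|\hat y_T\|_1\le\frac{\sigma(\hat y)}\delta=\mathcal O\Big(\frac{nb\ell^2}{t\delta}\Big),\qquad \gamma\underline\omega=\mathcal O(n\ell).$$
So an update takes $\mathcal O(d\Lambda)$ bits, including a routing header. The same bound holds for the announcement of $\tau$. It also holds for the vectors in Step 3, whose entries are multiples of $\eta\delta$ in $[-2,2]$.

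In one run, a cluster and its parent exchange $\mathcal O(M)$ updates, calls, and returns. A link lies inside at most one cluster of each depth, so it belongs to at most $b\log_2n$ of the routing paths. There are $\mathcal O(\Lambda)$ runs, and $M=\mathcal O(bd\beta^{-1}\Lambda^2)$. Each link therefore carries
$$\mathcal O\big(d\Lambda\cdot M\cdot b\Lambda\cdot\Lambda\big)=\mathcal O\big(b^2d^2\beta^{-1}\Lambda^5\big) \tag{13}$$
bits. Lemma 5 gives $\beta^{-1}=\mathcal O(d\Lambda^3)$. Since $b=\mathcal O(w\Delta)$ and $d=\mathcal O(bs)$, part b follows.

*Time.* The execution is a sequence of at most $|\mathcal E|B$ single-bit transmissions, and this sequence does not depend on the activation pattern. Each transmission takes finitely many slots under Assumption 3. Under the hypothesis of part c, each takes at most $1/\alpha$ slots in expectation. ∎

### C. Proof of Theorem 2

Here "polynomial" means polynomial in $\log(n/\varepsilon)$, with $b$ and $d$ fixed. By Lemma 6, $\beta^{-1}$ is polynomial, and hence so are $M$ and the bound (13). Accuracy was proved above. An agent hosts at most $1+\log_2n$ clusters, and each cluster is tested $\mathcal O(M)$ times per run. It remains to compute one belief and to perform one test at polynomial cost.

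*Computing a belief.* The penalty $q_S$ is a sum of at most $2M$ terms $\pm\psi_{\hat y,a}$. The hyperplanes $\langle\hat y,x\rangle=0$ divide $X_S$ into polytopes on which $q_S$ is affine. In fixed dimension, these polytopes have polynomially many vertices, which can be listed in polynomial time.

Replace each atom of a belief by a distribution, with the same mean, on the vertices of a polytope that contains it. This preserves $m_\nu$ and $\nu(q_S)$. By Jensen's inequality it does not decrease $N_\nu$, so it does not decrease $R_S$. Thus $V_S$ is the maximum of $F_S$ over a simplex of polynomial dimension.

On this simplex, $F_S$ is concave, and the logarithm of its Lipschitz constant is polynomial. It can be evaluated to any precision in polynomial time, because
$$\int\exp(-g_\nu)=|I_S|!\,\operatorname{vol}\{g_\nu\le1\},$$
and $\{g_\nu\le1\}$ is the polar of a zonotope in fixed dimension. The ellipsoid method maximizes such a function to within additive error $1$ in polynomial time [18, Sec. 4.3]. We take its rational output as $\mu_S$.

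*Testing consistency.* The zonotope $Q_S(a_S)$ has polynomially many generators in fixed dimension, so its vertices can be listed in polynomial time. By convexity, it suffices to test these vertices.

For a non-leaf cluster, extending a vertex is a linear program of polynomial size. If it is infeasible, a Farkas certificate gives the separating vectors of Lemma 2.

For a leaf, every vertex $(z_0,\bar z)$ has $z_0\ge1-(1+\delta)/2>0$. One local query at $\bar z/z_0$ decides whether the vertex lies in $L_i$. If it does not, the query returns an inequality $\langle\bar y,x\rangle\le r$ that holds on the $4\delta$-neighborhood of $K_i$ and fails at $\bar z/z_0$. Then $y_S=(-r,\bar y)$ satisfies (4).

Scaling and rounding a witness take polynomially many operations. Steps 3 and 4 of a run need one further linear program or local query per cluster. ∎

### D. Proof of Corollary 1

Let $m=\lceil8b/\varepsilon\rceil$, and partition $\mathcal N$ into the maximal clusters with at most $m$ agents. For each $j\ge0$, the clusters whose size lies in $(2^jm,2^{j+1}m]$ are disjoint, because sizes at least halve from parent to child. Hence at most $2n/m$ clusters have more than $m$ agents. By Lemma 1, at most $bn/m\le\varepsilon|\mathcal E|/4$ links join different parts.

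Drop the balance equations on these links, and treat their flows as private decisions. The problem splits into feasible subproblems whose optimal values sum to at most $f^\star$. Solve each one to accuracy $\varepsilon/2$ by Theorem 1, or locally if it has only one agent.

The total cost is at most $f^\star+n\varepsilon/2$. The imbalance is at most $2$ on the dropped links and at most $\varepsilon/2$ on the others, so its average is at most $\varepsilon$. Finally, $\log(ms/\varepsilon)=\mathcal O(\log(w\Delta s/\varepsilon))$. ∎

## V. Conclusion and Future Work

On networks of small treewidth and degree, convex link-based resource sharing can be solved with polylogarithmically many bits on every link. This holds however ill-conditioned the costs are and however irregularly the links operate. The result is a complexity bound: the exponents and constants are large, and we make no claim about practical speed.

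Two questions are not settled here. The first is whether the local computation in Theorem 1 can be made polynomial in $w\Delta s$. The second is whether corrections can be run concurrently, so that the time is nearly linear in the diameter of the network while the bound per link is retained.
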